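\documentclass[journal,comsoc]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\begin{document}

\title{Three Rounds of Voluntary Swaps Reach the Best Acceptable Allocation in Large Random Heterogeneous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-player bandit protocols for stable channel allocation use only moves that their participants want: two users swap channels, or one user takes a vacant channel. The outcome is stable but need not be optimal, and the algorithms that do find the optimum impose it on the users. We show that large random networks can have both consent and optimality. Let $N\le K$ users share $K$ channels. Assume that the mean rewards are independent, with densities on $[0,1]$ between two positive constants, and that the initial allocation is independent of them. With probability tending to one as $K\to\infty$: 1)~Three rounds of moves, each strictly improving for everyone involved, reach \emph{exactly} the best acceptable allocation, that is, the best one that leaves no user worse off than at the start. Its total reward is within $O(\log^8K/K)$ of the unconstrained optimum. 2)~If $N=K$, two rounds cannot reach it. 3)~If $N=K$, two rounds can reach \emph{every} stable allocation up to an arbitrarily small fixed fraction of the users. The three-round schedule is planned by one user in polynomial time. In a static network, cooperating narrowband radios can learn and execute it in polynomially many slots. An example shows that the assumption on the means cannot be dropped.
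\end{abstract}

\section{Introduction}
In an ad-hoc network on shared spectrum, no base station has the authority to take a channel away from a user. Channels are also heterogeneous: one that is poor for its occupant may be excellent for somebody else. Much throughput can therefore be gained by reallocation, provided that the users agree to it.

The multi-player multi-armed bandit (MPMAB) algorithms of Avner and Mannor \cite{AM} and of Darak and Hanawal \cite{DH} are built around such agreement. In \cite{DH}, each user first reserves a channel by random hopping. Users then take turns proposing swaps, and a swap happens only if both sides prefer it. The aim is a stable orthogonal configuration (SOC), in which no such move remains. A swap concerns only two radios, and a sequence of improving swaps can be interrupted at any point without harming anyone. Darak and Hanawal end by asking for an extension that guarantees an optimal configuration as well as a stable one.

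This raises a question that is prior to learning. \emph{Can an optimal allocation be reached by voluntary swaps at all?} A user never ends below her initial channel, so the most one can hope for is the best allocation with this property. Even that can be out of reach, since three users may all gain from rotating their channels while no two of them agree to swap. In a large network, the optimum typically differs from the initial allocation by a few very long rotations.

We answer the question for networks whose means are independent, with densities on $[0,1]$ bounded above and away from zero. The means need not be identically distributed. The first four results below hold in this model, with probability tending to one as the number of channels $K$ grows.

\begin{itemize}
\item For any number $N\le K$ of users, our Three-Round Swapping (TRS) algorithm reaches exactly the best allocation that harms nobody, using three rounds of voluntary moves. This allocation is an SOC. Its reward, summed over all users, is within $O(\log^8K/K)$ of the unconstrained optimum (Theorem~\ref{thm:main}). Thus exchanges among larger groups, however large, would gain nothing.
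\item For $N=K$, three is the minimum number of rounds (Theorem~\ref{thm:main}).
\item In the static narrowband model of \cite{DH}, users who do not know their means, but cooperate in sampling and reporting, can settle on this allocation in polynomially many slots. Each reserved channel changes at most three times, always for the better (Corollary~\ref{cor:learn}).
\item For $N=K$ and fixed $\epsilon>0$, every SOC can be reached in two rounds except for $\epsilon N$ users (Theorem~\ref{thm:all}). This statement depends only on the users' rankings of the channels.
\item For some matrices of means, voluntary swaps from a random start lose a constant amount per user, even after a small perturbation of the matrix (Proposition~\ref{prop:bad}).
\end{itemize}

TRS chooses which swaps to propose from the pooled statistics. We make no claim about the SOC found by the index-driven proposals of \cite{AM,DH}. The results are asymptotic, and the proofs need very large $K$.

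Section~\ref{sec:rw} reviews earlier work and Section~\ref{sec:model} fixes the model. Section~\ref{sec:opt} treats the optimal allocation, Section~\ref{sec:all} treats arbitrary stable allocations, and Section~\ref{sec:con} lists open problems.

\section{Related Work}\label{sec:rw}
\begin{table*}[!t]
\centering
\caption{Ways of Reallocating Heterogeneous Channels}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Method} & \textbf{Means} & \textbf{Moves} & \textbf{Final allocation}\\ \hline
CSM-MAB, dSOC \cite{AM,DH} & Arbitrary & Swaps and switches, by consent & Stable\\ \hline
Optimal MPMAB \cite{GoT,ESER,METC} & Arbitrary & Imposed reassignment & Optimal\\ \hline
Top trading cycles \cite{SS} & Arbitrary & Rotations of any length, by consent & Pareto optimal\\ \hline
Swap dynamics \cite{Dam,Bey} & Single-peaked & Swaps, by consent & Pareto optimal\\ \hline
TRS (this paper) & Independent, bounded densities & Three rounds of swaps and switches, by consent & Best acceptable\\ \hline
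\end{tabular}
\end{table*}

Work on heterogeneous MPMAB follows two lines, both surveyed in \cite{survey}. The algorithms of \cite{AM,DH} use consensual swaps and aim at stability, and a stable allocation can have an arbitrarily small fraction of the optimal reward \cite{survey}. The algorithms of \cite{GoT,ESER,METC} learn the optimal allocation with logarithmic or nearly logarithmic regret, but expect a user to give up a channel whenever this helps the network. Our learning step reuses sequential hopping and signaling by collisions from the second line \cite{SIC,ESER,METC}. What is new is the route to the optimum. Table~\ref{tab} places the result among these methods.

\subsection{Exchange Models}
With $N=K$ and known means, the network is a housing market \cite{SS}. Voluntary swaps end in a Pareto optimal allocation if preferences are single-peaked, but not in general \cite{Dam,Bey}. Gourv\`es, Lesca and Wilczynski \cite{GLW} introduced the problem of deciding whether a given allocation is reachable by voluntary swaps. It is NP-hard even if every pair of users may trade \cite{MB}.

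For random preferences, earlier results describe allocations without asking how swaps could reach them. With uniform means and $N=K$, the expected shortfall of the optimal reward from $N$ tends to $\pi^2/6$ \cite{Aldous}. All Pareto optimal allocations have asymptotically the same reward per user \cite{CT}. Pittel \cite{Pittel} shows that exchange-stable matchings of random marriage and roommates instances have average rank about $\sqrt N$. We know of no earlier result showing that an optimal allocation of a random instance is reachable by voluntary swaps, in any number of rounds.

Two ingredients of our proof are classical. First, every permutation is a product of two involutions, which is why unconstrained routing by matchings takes two rounds \cite{ACG}. In that literature a graph restricts who may swap with whom. Here the restriction depends on the channels being held, and it tightens after each move. Second, short augmenting paths bound the costliest edge of an optimal random assignment \cite{FS}. Lemma~\ref{lem:cheap} adapts this argument to allocations that harm nobody.

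\section{Network Model}\label{sec:model}
There are $N$ users and $K\ge N$ channels. User $u$ has mean reward $\mu_{u,k}\in[0,1]$ when she is alone on channel $k$. An \emph{allocation} is an injection $\pi:[N]\to[K]$, and we put
\[
R(\pi)=\sum_{u=1}^N\mu_{u,\pi(u)},\qquad R_{\max}=\max_\pi R(\pi).
\]
We call a pair $(u,k)$ an \emph{entry}, and $x_{u,k}=1-\mu_{u,k}$ its \emph{loss}.

\emph{Random means.} Except in Proposition~\ref{prop:bad}, we fix $\beta\ge1$ and assume the following. The $\mu_{u,k}$ are independent, and each has a density on $[0,1]$ with values in $[1/\beta,\beta]$. The initial allocation is independent of the means, as it is after the random hopping phase of \cite{DH}. We condition on it and number the channels so that user $u$ starts on channel $u$.

An event holds \emph{with high probability} (whp) if its probability tends to one as $K\to\infty$, uniformly in $N$ and in the densities. Implicit constants may depend on $\beta$. Ties have probability zero and are ignored.

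A \emph{move} is a swap of channels between two users, or a switch of one user to a vacant channel. It is \emph{voluntary} if it strictly raises the mean of every user who takes part. A \emph{round} is a set of voluntary moves, no two of which share a user or a channel. An \emph{SOC} is an allocation that admits no voluntary move.

An allocation $\pi$ is \emph{acceptable} (individually rational) if $\mu_{u,\pi(u)}\ge\mu_{u,u}$ for all $u$. Let $\pi^*$ be the acceptable allocation of largest reward. No process of voluntary exchanges, among groups of any size, can do better than $\pi^*$. In particular, $\pi^*$ is an SOC.

It is convenient to place a \emph{dummy} user $k$ on each initially vacant channel $k>N$. Dummies accept everything. A swap between a real user and a dummy is a switch, and a swap between two dummies has no effect.

\section{Optimal Allocation: Algorithm and Analysis}\label{sec:opt}
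We first assume that the means and $\beta$ are known. Learning is added in Section~\ref{sec:learn}.

\subsection{TRS Algorithm}
A rotation can be carried out in two rounds of swaps, but a long rotation leaves too few ways of doing so to satisfy everyone. Two short rotations of equal length can instead serve as each other's intermediaries, and then there are many partners to choose from. TRS therefore spends the first round cutting long rotations into short ones of equal length, and it pairs these in the other two rounds. Users who start on a very good channel accept few intermediate channels. They are extracted beforehand and given individual helpers.

\begin{algorithm}[!h]
\caption{TRS Algorithm}
\begin{algorithmic}[1]
\State Compute the target $\sigma$ and label the entries.
\State \textbf{Extraction:} give helpers to the users with few options.
\State \textbf{Merging:} arrange the others in two cycles of equal length.
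\State \textbf{Pairing:} cut these into short cycles, and pair the short cycles.
\State Output the three rounds. (Abort if any search failed.)
\end{algorithmic}
\end{algorithm}

The parameters are
\begin{gather*}
\ell=\log K,\quad \tau=\ell^4/K,\quad c=10^{-7}/\beta^2,\\
\Lambda=\lceil\ell^2\rceil,\quad s_2=\lceil\sqrt\ell\,\rceil,\quad s_1=s_2^{20}.
\end{gather*}

\subsubsection{Target and Labels}
An entry $(u,k)$ is \emph{cheap} if $u$ is real and $x_{u,k}\le\tau$. It is \emph{forbidden} if it is cheap or $u=k$. Take the best acceptable allocation that uses only cheap entries. Extend it to a permutation $\sigma$ of $[K]$ by a uniformly random bijection from the dummies to the unassigned channels. Then $u$ wants the initial channel of her \emph{successor} $\sigma(u)$.

A real user is \emph{tight} if $x_{u,u}\le2\tau$. Her entries have no labels, and we set $p_u=0$. For any other real user, set $p_u=x_{u,u}/(4\beta)$ and give $(u,k)$
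\begin{align*}
\text{label 1}&\quad\text{if } (\tau+x_{u,u})/2<x_{u,k}<x_{u,u},\\
\text{label 2}&\quad\text{if } \tau<x_{u,k}\le(\tau+x_{u,u})/2.
\end{align*}
For a dummy, set $p_u=1/2$ and label each entry 1 or 2 by an independent coin toss. A real user strictly gains whenever she advances along the list
\begin{equation}\label{eq:order}
\text{channel }u\ \to\ \text{label 1}\ \to\ \text{label 2}\ \to\ \text{channel }\sigma(u),
\end{equation}
possibly skipping steps.

Call $u$ \emph{good} if $p_u\ge c$, and \emph{fair} if $p_u\ge\ell^{-40}$. For large $K$, good users are fair. A user $z$ is an \emph{anchor} if $\sigma^{-2}(z)$, $z$ and $\sigma(z)$ are all fair.

We build round 1 as an involution $\alpha$, starting from the identity. After that round, $u$ holds channel $\alpha(u)$. She is \emph{free} while $\alpha(u)=u$, and \emph{used} otherwise. Her target is held after round 1 by the user
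\[
\rho(u)=\alpha(\sigma(u)).
\]
Adding a swap of free users $y,z$ to $\alpha$ redirects the $\rho$-predecessor of $y$ to $z$, and that of $z$ to $y$. This joins two cycles of $\rho$ or splits one. The swap is \emph{allowed} if $(y,z)$ and $(z,y)$ both have label 1. A cycle of $\rho$ is \emph{settled} once all moves of its members have been specified. The other users are \emph{live}. Cycles of $\sigma$ of length one or two are settled at the outset, the latter by a single swap in round 2.

An entry is \emph{old} if it is forbidden or if an earlier search has inspected its label. Every search below discards the candidates that would need an old entry.

\subsubsection{Extraction Phase}
Cut each live cycle of length at least 100 into \emph{cells} of 100 to 199 consecutive users. A shorter cycle is one cell. A cell is \emph{clean} if it has at least 100 users and all are good. The other cells, and their users, are \emph{dirty}. In a clean cell, the 50th and 51st users form its \emph{helper pair}, and the 25th is its \emph{port}. Divide the clean cells evenly into $\Lambda$ classes. Successive searches for a helper pair or a port use the classes in cyclic order, one class per search.

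Let $D$ consist of the dirty users and their $\sigma$-predecessors. Delete from $D$ the successor of each tight user. Then delete one anchor from each cycle that still lies wholly in $D$. The maximal $\sigma$-paths in the remaining set are the \emph{blocks}.

Treat the blocks one at a time. Number a block backwards as $b_1,\dots,b_m$, so that $\sigma(b_{i+1})=b_i$, and put $g_0=\sigma(b_1)$. For $i=1,\dots,m$, search the current class for a helper pair $(h_i,g_i)$, where $g_i=\sigma(h_i)$, that has not been chosen before and satisfies:
\begin{itemize}
\item the swap of $g_{i-1}$ and $h_i$ is allowed;
\item if $i<m$, the entries $(h_i,b_i)$ and $(b_{i+1},g_i)$ have label 2;
\item if $i=m$, the swap of $g_m$ and $b_m$ is allowed.
\end{itemize}
Schedule the following swaps between users:
\begin{align*}
\text{round 1:}&\quad g_{i-1}\leftrightarrow h_i\ \ (i\le m),\qquad g_m\leftrightarrow b_m,\\
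\text{round 2:}&\quad b_i\leftrightarrow h_i\ \ (i\le m),\\
\text{round 3:}&\quad b_{i+1}\leftrightarrow h_i\ \ (i<m).
\end{align*}
Helper $h_i$ visits the channels $g_{i-1},b_i,g_i$, skipping $b_i$ if $i=m$. User $b_m$ receives $g_m$ in round 1. Each $b_i$ receives $g_{i-1}$ in round 2, which is her target if $i=1$. For $i>1$ she receives her target $b_{i-1}$ in round 3. All these moves advance along \eqref{eq:order}, and they settle the $\rho$-cycle $(b_m,\dots,b_1,h_1,\dots,h_m)$. The users $g_0,\dots,g_m$ are now used but remain live.

\subsubsection{Merging Phase}
This phase has three steps.

\emph{Joining.} In each live cycle choose a free user, other than a port, as its representative. While there are several live cycles, take the one with the fewest free ports of the current class. Search for an allowed swap between its representative and a free port of that class on another cycle, and add it to $\alpha$. The joined cycle keeps the other cycle's representative.

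\emph{Halving.} Let $K'$ be the length of the single live cycle. Fix a free user $y$ on it. Search for an allowed swap between $y$ and a free user $\rho^d(y)$ with $|d-K'/2|\le\sqrt K$, and add it to $\alpha$. Let $M$ be the largest multiple of $2s_1$ that exceeds neither of the two resulting lengths.

\emph{Trimming.} On each of the two cycles, take a maximal family of pairs $(u,\sigma(u))$ of consecutive free users, with the pairs at mutual distance at least 100. If $(\sigma(u),u)$ has label 1, swapping the pair in round 1 gives $u$ her target, settles her, and shortens the cycle by one. Use such swaps to bring both lengths to $M$.

\subsubsection{Pairing Phase}
Let $(a_j)$ and $(b_j)$, $j\in\mathbb Z_n$, be two cycles indexed along $\rho$, and let $s$ divide $n$. A \emph{ladder} of step $s$ and offset $r$ consists of $n/s$ allowed swaps of free users, called rungs:
\begin{equation}\label{eq:ladder}
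a_{is+d_i}\leftrightarrow b_{r-is+d_i},\qquad i\in\mathbb Z_{n/s},\quad 0\le d_i<s.
\end{equation}
Each rung has $s$ candidates, one for each value of $d_i$. Once the ladder is added to $\alpha$, the cycle between rungs $i$ and $i+1$ has $s+d_{i+1}-d_i$ users from the first cycle and $s+d_i-d_{i+1}$ from the second. So we obtain $n/s$ cycles of length exactly $2s$, however the $d_i$ are chosen.

\emph{First ladder.} Join the two cycles of length $M$ by a ladder of step $s_1$. Use an offset for which the fewest candidates involve a forbidden entry. This gives an even number of cycles of length $2s_1$.

\emph{Second ladders.} Divide these cycles into two equal sides. Call two cycles on opposite sides compatible if no old entry joins a free user of one to a free user of the other, and they admit a ladder of step $s_2$ and offset 0. Find a perfect matching of compatible cycles, and add its ladders to $\alpha$. Round 1 is now complete, and there is an even number of live cycles, each of length $2s_2$.

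\emph{Final pairing.} Divide these into two equal sides as well. Call $(a_j)$ and $(b_j)$ compatible if all the entries $(a_j,\alpha(b_{-j}))$ and $(b_{-j},\alpha(a_j))$ have label 2 and none is old. Find a perfect matching of compatible cycles. For each matched pair and all $j$, schedule
\[
\text{round 2: } a_j\leftrightarrow b_{-j},\qquad \text{round 3: } a_j\leftrightarrow b_{-j-1}.
\]
After round 2, user $b_{-j-1}$ holds $\alpha(a_{j+1})=\sigma(a_j)$, and $a_j$ holds $\alpha(b_{-j})=\sigma(b_{-j-1})$. Round 3 therefore gives both their targets.

\subsection{Analysis}
\begin{thm}\label{thm:main}
Under the random means assumption of Section~\ref{sec:model}, the following hold whp.
\begin{enumerate}
\item For $N\le K$, TRS finds in polynomial time three rounds of voluntary moves that lead from the initial allocation to $\pi^*$. Moreover,
\[
R(\pi^*)\ge R_{\max}-O(\log^8K/K).
\]
\item For $N=K$, no two rounds lead to $\pi^*$.
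\end{enumerate}
\end{thm}

The argument has four parts, which we state as lemmas and prove in the appendix. The first shows that $\pi^*$ is decided by the cheap entries, so that the other entries are still random when the route is planned.

\begin{lemma}\label{lem:cheap}
Whp, $\pi^*$ uses only cheap entries, and $R_{\max}-R(\pi^*)=O(\ell^8/K)$.
\end{lemma}

Let $H$ be the digraph on $[K]$ with an arc $u\to k$ whenever $u$ is real and $x_{u,k}\le2\tau$. Its loops are at the tight users.

\begin{lemma}\label{lem:shape}
Whp, $\sigma$ exists and the following hold.
\begin{itemize}
\item[(a)] The in-degrees, out-degrees and number of loops of $H$ are at most $4\beta\ell^4$. No set of $s\le3\sqrt\ell$ vertices spans more than $s$ arcs.
\item[(b)] Each row and column has at most $\ell^5$ forbidden entries. The entry $(\sigma(u),u)$ is forbidden for at most $\sqrt K$ users $u$.
\item[(c)] At most $10^{-6}K$ users are not good, and $\sigma$ has at most $10^{-6}K$ cycles.
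\item[(d)] Each cycle of $\sigma$ of length at least three contains an anchor, and the successor of each tight user on it is an anchor.
\end{itemize}
\end{lemma}

Let $\mathcal G$ record the positions and values of the cheap entries, the diagonal losses $x_{u,u}$, and $\sigma$. It determines whether (b)--(d) hold.

\begin{lemma}\label{lem:route}
Conditionally on $\mathcal G$, and uniformly over its outcomes that satisfy (b)--(d), TRS aborts with probability $o(1)$.
\end{lemma}

\begin{lemma}\label{lem:two}
If $N=K$, then whp no two rounds lead to $\sigma$.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:main}:}
By Lemma~\ref{lem:cheap}, whp $\sigma$ agrees with $\pi^*$ on the real users, and the reward bound holds. By Lemmas~\ref{lem:shape} and~\ref{lem:route}, whp TRS does not abort. In its schedule each user takes part in at most one swap per round, advances along \eqref{eq:order} at each swap, and ends on her target. The computation consists of one assignment problem, two bipartite matching problems and polynomially many comparisons. The second statement follows from Lemma~\ref{lem:two}. \hfill\IEEEQED

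\subsection{Unknown Channel Statistics}\label{sec:learn}
Now take the static radio model of \cite{DH}. All users start together and use one channel per slot. A user detects whether her transmission collided. If it did not, she receives an independent reward in $[0,1]$ with mean $\mu_{u,k}$. The users know $K$ and $\beta$, but neither $N$ nor the means.

\begin{cor}\label{cor:learn}
Suppose that the means are random as in Section~\ref{sec:model}. There is a distributed protocol that, if all users follow it, whp settles on $\pi^*$ within $O(K^{12})$ slots, where $\pi^*$ is defined relative to the channels reserved by random hopping. Each user's reserved channel changes at most three times, and each change is a voluntary move with respect to the true means.
\end{cor}

\emph{Proof:}
By \cite[Lemma 1]{DH}, random hopping gives the users distinct reserved channels within $O(K\log K)$ slots with probability at least $1-1/K$. Its outcome does not depend on the means. Next, all users cycle through the channels from their reserved ones, without collisions, until each entry has $K^{11}$ samples. By Hoeffding's inequality, whp all estimates are accurate to $K^{-5}$, even after rounding to $O(\log K)$ bits.

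Taking turns in order of channel index, each user visits every channel while the others stay put, and so learns which channels are reserved. The user with the lowest index becomes the leader. Bits are sent by colliding or not colliding on the receiver's channel, as in \cite{SIC,ESER}. In $O(K^2\log K)$ slots the leader collects the estimates, runs TRS on them, and tells each user her moves.

It remains to show that, with the same coin tosses, TRS whp returns the same schedule as on the true means. Apart from choosing the target, it uses the losses only in $O(K^2)$ comparisons. Each compares a loss with a fixed threshold, or an off-diagonal loss with $x_{u,u}$ or $(\tau+x_{u,u})/2$. With probability $1-O(K^{-2})$, all of them have margin at least $K^{-4}$.

For the target we use the isolation argument of \cite{MVV}. The best two acceptable allocations, if there are two, differ in some off-diagonal entry $e$. Let $A_e$ be the best reward of an acceptable allocation avoiding $e$. Let $B_e$ be the best reward, not counting $e$, of an allocation that contains $e$ and is acceptable for the other users. The two rewards are then $A_e$ and $B_e+\mu_e$, and neither $A_e$ nor $B_e$ depends on $\mu_e$. So they differ by less than $K^{-3}$ with probability at most $K^2\cdot2\beta K^{-3}$. The estimation error of any total reward is at most $K^{-4}$, so whp the target is unchanged. \hfill\IEEEQED

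We have not optimized the exponent. Consent here governs the reserved channels only: sampling and truthful reporting are assumed.

\section{Arbitrary Stable Allocation: Algorithm and Analysis}\label{sec:all}
A designer may prefer an SOC other than $\pi^*$, for example a fairer one. If a small fraction of the users may miss their targets, then all SOCs are available at once. In this section $N=K$.

\subsection{Two-Round Algorithm}
Fix an integer $m\ge2$, a small $\eta>0$ and a target permutation $\pi$. A cycle of $\pi$ of length less than $m$ is one \emph{segment}. Cut the other cycles, by a fixed rule, into segments of $m$ to $2m-1$ consecutive users. Two segments $(a_1,\dots,a_s)$ and $(b_1,\dots,b_s)$ are \emph{compatible} if, for all $i$,
\[
x_{a_i,b_{s+1-i}}\in(\eta,2\eta]\quad\text{and}\quad x_{b_{s+1-i},a_i}\in(\eta,2\eta].
\]
Discard each segment that contains a user with $x_{u,u}\le2\eta$ or $x_{u,\pi(u)}>\eta$. Among the rest, choose a maximal family of disjoint compatible pairs.

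For each pair, swap $a_i$ with $b_{s+1-i}$ in round 1, for $i\le s$. In round 2, swap $a_i$ with $b_{s-i}$ for $i<s$, and also $a_s$ with $b_s$ if $s<m$. The first round takes each participant from a loss above $2\eta$ to a loss in $(\eta,2\eta]$. The second gives each participant her target, of loss at most $\eta$. So all swaps are voluntary.

\subsection{Analysis}
\begin{thm}\label{thm:all}
Let $N=K$, let the means be random as in Section~\ref{sec:model}, and fix $\epsilon>0$. Whp, for every SOC $\pi$ there are two rounds of voluntary swaps after which all but $\epsilon N$ users hold their channels under $\pi$.
\end{thm}

\emph{Proof:}
Fix a permutation $\pi$ and a set of at least $\eta N$ users. Each pair $u,v$ in the set satisfies $x_{u,\pi(v)}\le\eta$ and $x_{v,\pi(u)}\le\eta$ with probability at least $(\eta/\beta)^2$, independently of the other pairs. So no pair does with probability $e^{-\Omega(N^2)}$, where the constant depends on $\eta$. There are at most $N!\,2^N$ choices of $\pi$ and the set. Hence whp every SOC has fewer than $\eta N$ users with loss above $\eta$, since otherwise two of them would want to swap.

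In the same way, pairs of segments of equal length are compatible independently, each with probability at least $(\eta/\beta)^{4m}$. The same union bound shows that whp, for every $\pi$, any family of at least $\eta N$ segments of equal length includes a compatible pair. Also, whp at most $3\beta\eta N$ users have $x_{u,u}\le2\eta$.

A user misses her target only if her segment is discarded or unpaired, or if she is last in a segment of length at least $m$. The number of such users is at most
\[
2m(1+3\beta)\eta N+4m^2\eta N+N/m.
\]
Choose $m\ge2/\epsilon$, and then $\eta$ small enough. \hfill\IEEEQED

Stability and consent depend only on rankings. So the theorem still applies if each row of means is passed through an arbitrary strictly increasing function into $[0,1]$, even one chosen after seeing the whole matrix. The optimum for the new means is an SOC, and two rounds come within $\epsilon N$ of its reward.

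\subsection{Means With Little Randomness}
A random initial allocation is not enough by itself, and neither is a small perturbation of arbitrary means.

\begin{prop}\label{prop:bad}
For $N=K$ divisible by three, there is a matrix $\bar\mu$ with the following property. If the initial allocation is uniformly random, then whp, for all means within $0.01$ of $\bar\mu$ in each entry, every allocation reachable by voluntary swaps has reward at most $R(\pi^*)-N/15$.
\end{prop}

\emph{Proof:}
Divide the channels into equal groups $A,B,C$ and the users into equal types $X,Y,Z$. On $(A,B,C)$, let $\bar\mu$ be $(1,0.9,0)$ for type $X$, $(1,0.1,0)$ for type $Y$ and $(0,0.2,0.1)$ for type $Z$. The perturbation does not change anybody's order of the groups. Whp each type starts with $N/9+o(N)$ users in each group.

In a swap between groups, one user moves later in the order $A,B,C$. Only a type $Z$ user leaving $A$ agrees to this, and she never returns. So there are at most $N/9+o(N)$ such swaps, and each gains at most $1.1$ under $\bar\mu$.

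On the other hand, there are $N/9-o(N)$ disjoint triples in which a type $Z$ user can go from $A$ to $C$, a type $X$ user from $C$ to $B$, and a type $Y$ user from $B$ to $A$. Each such rotation is acceptable and gains $1.9$. The perturbation changes any total reward by at most $0.01N$, and $0.8/9-0.02>1/15$. \hfill\IEEEQED

\section{Conclusions}\label{sec:con}
In a large network with independent means whose densities are bounded above and below, requiring every change to be a voluntary swap or switch whp costs only a vanishing amount of total reward. Three rounds reach the best acceptable allocation exactly, and a fully loaded network needs all three. The swap primitive of stable allocation protocols is thus sufficient for optimality in this model, if the proposals are chosen well.

Several questions remain. TRS relies on a leader, and we do not know whether users can find such a route from their own statistics and accept/reject signals alone. Our analysis does not cover users who misreport, or networks that users enter and leave. It would also be useful to describe what voluntary swaps can achieve for structured means, between Theorem~\ref{thm:main} and Proposition~\ref{prop:bad}.

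\appendix
Throughout, $K$ is sufficiently large.

\subsection*{\textbf{Proof of Lemma \ref{lem:cheap}}}
In this proof, dummies have loss zero on every channel. Call a real user \emph{frozen} if $x_{u,u}\le\tau$. Let $Z$ be the set of channels that are cheap for some frozen user. By Chernoff bounds, whp there are at most $2\beta\ell^4$ frozen users and $|Z|\le\ell^{10}$. Condition on the diagonal and on the frozen rows, and assume these bounds.

Call an entry \emph{light} if its loss is at most $\ell^2/K$. Light entries are acceptable to unfrozen users. Whp, for all $1\le s\le K/3$:
\begin{itemize}
\item any $s$ unfrozen users have light entries in at least $2s$ channels outside $Z$;
\item any $s$ channels have light entries from at least $2s$ unfrozen users.
\end{itemize}
Indeed, a violation is witnessed by a set of size $s$ and a set of size $2s$, and it requires at least $sK/4$ specified off-diagonal entries of unfrozen users not to be light. The total probability is at most $2\sum_{s\ge1}K^{3s}e^{-s\ell^2/(4\beta)}=o(1)$.

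\emph{Claim.} Suppose that a matching of users to channels is not perfect, and that it matches every frozen user into $Z$. Then it can be enlarged by one using light entries, without moving a frozen user, at an additional loss less than $\tau$.

To see this, start from an unmatched user. Repeatedly pass along light entries to channels outside $Z$, and then to the users matched to those channels. These users are unfrozen. Either we meet an unmatched channel, or we reach more than $K/2$ users in $O(\ell)$ steps. Likewise, start from an unmatched channel, and repeatedly pass along light entries to unfrozen users and then to their channels. Either we meet an unmatched user, or we reach more than $K/2$ users in $O(\ell)$ steps. If neither search stops early, they share a user. In every case there is an augmenting path with $O(\ell)$ new entries, all light. Their total loss is $O(\ell^3/K)<\tau$, which proves the claim.

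Complete $\pi^*$ with the dummies. It gives each frozen user a cheap entry, and hence a channel in $Z$. If another user had loss above $\tau$, we could unmatch her and apply the claim, obtaining a better acceptable allocation. So $\pi^*$ uses only cheap entries.

Next, complete an allocation of reward $R_{\max}$ with the dummies. Return the frozen users to their initial channels and unmatch the unfrozen users they displace. Also unmatch every remaining user whose loss exceeds $\tau$. All remaining entries are acceptable. Restore a perfect matching by repeated use of the claim. Each removal of a loss above $\tau$ pays for one augmentation. Each frozen user accounts for at most $\tau$ on her own channel and for at most one further augmentation. Thus $R_{\max}-R(\pi^*)\le2\tau\cdot2\beta\ell^4$. \hfill\IEEEQED

\subsection*{\textbf{Proof of Lemma \ref{lem:shape}}}
By Lemma~\ref{lem:cheap}, $\sigma$ exists whp. All events below that involve $\sigma$ are understood to include its existence.

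(a) Arcs of $H$ appear independently, each with probability at most $2\beta\tau$. Chernoff bounds give the first statement. The second fails with probability at most
\[
\sum_{s\le3\sqrt\ell}K^s(2\beta\tau s^2)^{s+1}=K^{-1}e^{O(\sqrt\ell\log\ell)}=o(1).
\]

(b) The first statement follows from (a). If $u$ is real and $(\sigma(u),u)$ is forbidden, then $u$ lies on a loop or a 2-cycle of $H$. The expected number of such users is $O(\ell^8)$. If $u$ is a dummy, then $\sigma(u)$ is uniform on $K-N$ values. Given means satisfying (a), at most $\ell^5$ of these values make $(\sigma(u),u)$ forbidden, so the dummies contribute at most $\ell^5$ in expectation. Markov's inequality completes (b).

(c) Real users fail to be good independently, each with probability at most $4\beta^2c=4\cdot10^{-7}$. A Chernoff bound gives the first statement.

Following $\sigma$ from one dummy to the next gives a uniformly random permutation of the dummies. So the expected number of cycles containing a dummy is at most $1+\ell$. Every other cycle of $\sigma$ is a cycle of $H$, and the expected number of those of length $j$ is at most $(2\beta\ell^4)^j$. Hence whp only $o(K)$ cycles are shorter than $2\cdot10^6$. At most $10^{-6}K/2$ cycles have that length or more.

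(d) Let $t$ be a tight user on a cycle of length at least three. We first show that whp, for all such $t$, none of $\sigma^{-1}(t)$, $\sigma(t)$, $\sigma^2(t)$ is tight. By (a), no two loops of $H$ are joined by a path of length one or two. This leaves only the case in which $\sigma(t)$ is a dummy and $\sigma^2(t)$ is tight. The expected number of arcs from tight users to dummies is $O(\ell^8(K-N)/K)$. Given means satisfying (a), a specified dummy has a tight successor with probability at most $4\beta\ell^4/(K-N)$. So this case has probability $O(\ell^{12}/K)$.

Now condition on $H$, the losses on its arcs, and the random choice for the dummies. This determines $\sigma$. The diagonal losses of the non-tight real users remain independent, with densities at most $2\beta$. Each such user fails to be fair with probability at most $q=8\beta^2\ell^{-40}$. Since $12\beta\ell^4q=o(1)$, whp the successor of every $t$ as above is an anchor.

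A cycle of length $j\ge3$ contains at least $\max(1,\lfloor j/4\rfloor)\ge j/7$ disjoint sets of the form $\{\sigma^{-2}(z),z,\sigma(z)\}$. If it has no tight user, it lacks an anchor with probability at most $(3q)^{j/7}$. By the cycle counts in (c), the expected number of cycles with neither a tight user nor an anchor, and of length at least three, is at most
\[
(1+\ell)(3q)^{3/7}+\sum_{j\ge3}\bigl(2\beta\ell^4(3q)^{1/7}\bigr)^j=o(1).
\]
This proves (d). \hfill\IEEEQED

\subsection*{\textbf{Proof of Lemma \ref{lem:route}}}
Given $\mathcal G$, the losses of the non-forbidden real entries are independent, with densities at least $1/\beta$ on $(\tau,1]$. If $u$ is not tight, both label intervals have length at least $x_{u,u}/4$. Hence, at the start of any search, the entries that are not old have conditionally independent labels. In row $u$, each of the two labels has probability at least $p_u$.

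\emph{Blocks.} By (d), every user deleted from $D$ is an anchor. We record three facts about a block $b_1,\dots,b_m$.
\begin{itemize}
\item The user $g_0$ is an anchor or the first user of a clean cell.
\item The user $b_m$ is the successor of an anchor or the last user of a clean cell. In both cases she is fair.
\item Only $b_1$ can be tight, since successors of tight users are in no block.
\end{itemize}
The blocks, their users $g_0$, the helper pairs and the ports are mutually disjoint. So the swaps that extraction adds to $\alpha$ are disjoint.

\emph{Supply of candidates.} Put $\delta=10^{-6}$. By (c), there are at most $300\delta K$ dirty users and at least $K/200$ clean cells. The blocks contain at most $600\delta K$ users. Extraction therefore makes at most $600\delta K$ searches and adds at most $1200\delta K$ swaps to $\alpha$. It leaves at most $1201\delta K$ cycles, so extraction and joining together make at most $K/500$ searches. As the classes are used in turn, each class always has at least $K/(400\Lambda)$ unchosen helper pairs and as many free ports. In a joining search, at least half of these ports are outside the chosen cycle.

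Each entry inspected in one of these searches has one coordinate in a candidate helper pair or port. The other coordinate is a \emph{fixed} user of the search, namely $g_{i-1}$, $b_i$, $b_{i+1}$ or the representative. A fixed user is never a candidate later. She is fixed in at most two searches, which are consecutive and so use different classes. Consequently, the only old entries that such a search meets are forbidden ones. By (b), it discards at most $4\ell^5$ candidates, and at least $K/(900\Lambda)$ remain. Different candidates need disjoint sets of entries.

\emph{Extraction and joining.} In the $i$th search of a block, let $b=b_{\min(i+1,m)}$. A candidate succeeds with probability at least $c^2p_{g_{i-1}}p_b$. The user $b$ is not tight, so $p_b\ge c\tau$. If $g_{i-1}$ is good, the success probability is thus at least $c^4\tau$. Otherwise $i=1$ and $g_0$ is an anchor. Then $b$ is $\sigma^{-2}(g_0)$ or $b_m$, so she is fair, and the success probability is at least $c^2\ell^{-80}\ge c^4\tau$. In a joining search it is at least $c^2$. Each search therefore fails with probability at most
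\[
\exp\bigl(-c^4\tau K/(900\Lambda)\bigr)=e^{-\Omega(\ell^2)},
\]
and whp none fails.

\emph{Used users are sparse.} Split each clean cell into two halves after its 50th user. Extraction settles at most the last user of a half, and among the others it uses at most the first. Every dirty user that remains live is an anchor that served as $g_0$, so she is used. Her $\rho$-successor is the first user of a half: it is either some $g_m$ or the first user of a clean cell.

After extraction, the live cycles are thus concatenations of \emph{pieces}, each being what remains of a half, possibly with one dirty user in front. A piece has at least 49 users, and at most two are used. All live users are fair, and all free live users are good.

Joining uses at most one port and one representative from each piece, and it cuts the piece just before each of them. Let us count the used users among $n$ consecutive users of the joined cycle. Those other than representatives are sparse in their own right only if the cuts do not create many short fragments, so we fix the choice that the algorithm left open: \emph{the representative is the 13th user of a half}. Every live cycle contains such a user, she is free, and she is not a port. A half is then cut only before its 13th and 25th users. Every resulting fragment has at least 12 users of the half and at most two used users, counting a dirty user in front. The joined cycle is a concatenation of these fragments. Hence any $n$ consecutive users on it include at most $n/6+O(1)$ used ones.

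\emph{Halving and trimming.} We have $K'\ge K/2$. Every entry inspected so far has a used or settled user as a coordinate. So the halving search has at least $\sqrt K$ candidates that need no old entry, and each succeeds with probability at least $c^2$. Whp it succeeds. Both resulting lengths exceed $M$ by at most $3\sqrt K$, and $M\ge K/5$.

By the sparsity of used users, each of the two trimming families has $\Omega(K)$ pairs. By (b), at most $\sqrt K$ pairs are discarded. Each other pair has the required label with probability at least $c$, so whp there are enough. Trimming removes at most one user, and uses at most one, in any 100 consecutive positions. Afterwards,
\begin{equation}\label{eq:sparse}
\text{any $n$ consecutive users include at most } \tfrac n5+O(1) \text{ used.}
\end{equation}

\emph{First ladder.} An entry between free users on the two different cycles is old only if it is forbidden. There are at most $2M\ell^5$ forbidden entries between the cycles. By \eqref{eq:ladder}, each belongs to a candidate for exactly one of the $M$ offsets. So the chosen offset loses at most $2\ell^5$ candidates in this way. By \eqref{eq:sparse}, each rung loses at most $2s_1/5+O(1)$ further candidates to used users. At least $s_1/2$ remain, each consisting of two good users. The ladder fails with probability at most $Ke^{-c^2s_1/2}=o(1)$.

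Each new cycle consists of one path from each old cycle and has two newly used users. So \eqref{eq:sparse} continues to hold.

\emph{A matching fact.} Consider a bipartite graph with $n\ge K^{0.9}$ vertices on each side, where $n\le K$. Suppose that each vertex is barred from at most $n/10$ partners, and that the other pairs are edges independently with probability at least $K^{-1/2}$. Then whp there is a perfect matching.

Indeed, otherwise Hall's theorem gives sets on opposite sides, of sizes $s\le(n+1)/2$ and $n+1-s$, with no edge between them. There are at most $2n^{2s}$ choices, and each has at least $0.4sn$ unbarred pairs. Finally, $\sum_{s\ge1}2n^{2s}\exp(-0.4snK^{-1/2})=o(1)$.

\emph{Second ladders.} Each side has $M/(2s_1)\ge K^{0.9}$ cycles. Among entries between free live users, each row and column has at most $\ell^5+2$ old ones: the forbidden entries, one from trimming, and one from the first ladder. So old entries bar each cycle from $O(s_1\ell^5)$ partners. For any other pair, \eqref{eq:sparse} leaves each rung at least $s_2/2$ candidates. The pair is compatible with probability at least
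\[
1-(2s_1/s_2)e^{-c^2s_2/2}=1-o(1).
\]
Different pairs depend on disjoint sets of entries, so the matching fact applies.

\emph{Final pairing.} Each row and column now has $O(K/\Lambda)$ old entries. To see this, note that in extraction and joining a user is fixed at most twice, against $O(K/\Lambda)$ candidates each time, and is a candidate in $O(K/\Lambda)$ searches. Halving adds $O(\sqrt K)$ entries to a row or column. Trimming and the first ladder add $O(1)$, the second ladders add $O(K/s_1)$, and at most $\ell^5$ are forbidden.

A live cycle has $2s_2$ rows and holds $2s_2$ channels after round 1. An old entry in one of these rows or columns bars at most one partner. So each cycle is barred from $O(s_2K/\Lambda)$ partners. This is a vanishing fraction of the $M/(2s_2)$ cycles on the other side, because $s_2^2/\Lambda\to0$. All live users are fair, so an unbarred pair is compatible with probability at least
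\[
(\ell^{-40})^{4s_2}=e^{-O(\sqrt\ell\log\ell)}\ge K^{-1/2}.
\]
Since $\alpha$ is a bijection, different pairs depend on disjoint sets of entries. The matching fact applies once more, and whp TRS completes its schedule. \hfill\IEEEQED

\subsection*{\textbf{Proof of Lemma \ref{lem:two}}}
Condition on $H$ and the losses on its arcs. As there are no dummies, this determines $\sigma$. We may assume Lemma~\ref{lem:shape}(a). We may also assume that some user $t$ has $\tau<x_{t,t}\le2\tau$, since this fails with probability at most $e^{-\ell^4/\beta}$. Fix such a $t$. She has a loop in $H$, and $\sigma(t)\ne t$ because $\sigma$ uses only cheap entries.

Suppose that two rounds, with involutions $\alpha$ and $\alpha'$ on the users, lead to $\sigma$. Then $\sigma=\alpha\alpha'$, so $\alpha\sigma\alpha=\sigma^{-1}$. With $v=\alpha(t)$, it follows that
\[
\alpha(w_i)=v_i,\quad\text{where } w_i=\sigma^i(t),\ \ v_i=\sigma^{-i}(v).
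\]
Thus the first move of $t$ dictates the first move of everyone on her cycle. Since $x_{t,v}\le x_{t,t}$, there is an arc $t\to v$, possibly the loop. This leaves at most $4\beta\ell^4$ values of $v$. Fix one of them, and let $j=\lfloor\sqrt\ell\rfloor$.

By (a) and the loop at $t$, the users $w_0,\dots,w_{2j+1}$ are distinct, and there is no arc $t\to w_r$ with $2\le r\le2j+1$. Hence $v\notin\{w_{2i},w_{2i+1}\}$ for $1\le i\le j$. Equivalently,
\begin{equation}\label{eq:distinct}
v_i\notin\{w_i,\sigma(w_i)\}\qquad(1\le i\le j).
\end{equation}

Let $J$ be the subgraph of $H$ formed by the loop at $t$, the arc $t\to v$, and the arcs $w_{i-1}\to w_i$ and $v_i\to v_{i-1}$ for $1\le i\le j$. It has at most $2j+2$ vertices. It is weakly connected and has a loop, so it has at least as many arcs as vertices. By (a), its vertices span no further arc of $H$. Every arc of $J$ that does not start at $t$ has the form $w\to\sigma(w)$. Together with \eqref{eq:distinct}, this shows that $(w_i,w_i)$ and $(w_i,v_i)$, for $1\le i\le j$, are $2j$ distinct entries, none of which is an arc of $H$.

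Their losses are conditionally independent, with densities at least $1/\beta$ on $(2\tau,1]$. With probability at least $1/(5\beta^2)$ we have $x_{w_i,w_i}\le1/2<x_{w_i,v_i}$, and then $w_i$ refuses her first move. So the probability that some value of $v$ meets no refusal is at most
\[
4\beta\ell^4\bigl(1-1/(5\beta^2)\bigr)^{\lfloor\sqrt\ell\rfloor}=o(1).
\]
This proves the lemma. \hfill\IEEEQED

\end{document}
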